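\documentclass[11pt,onecolumn]{article}
\usepackage{amssymb,amsmath,latexsym,setspace}
\onehalfspace
\newenvironment{proof}{{\em Proof.} }{\hfill$\Box$\vspace{0.1in}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{On the PSPACE-completeness of high-multiplicity scheduling with time restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Braun, Chung and Graham \cite{BCG14} introduced a single-processor scheduling problem in which no time window of a given length may meet more than $B$ jobs. Zhang, Chen, Chen and Chen \cite{ZCCC} proved that minimizing the makespan is NP-hard already for $B=2$. This paper determines the complexity of the high-multiplicity version, whose input lists the distinct execution times and the number of jobs of each, all in binary. For every fixed $B\geq 2$ the decision problem is PSPACE-complete, even with at most $24$ distinct execution times. Unconditionally, there are such instances whose optimal permutations have no polynomial-size description by concatenation and repetition. On the other hand, for fixed $B$ and a fixed number of distinct execution times, the problem is polynomially solvable if either the multiplicities or the time data are written in unary.

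\vskip 2mm\noindent\textbf{Keywords:} Single-processor scheduling; Time restrictions; High multiplicity; PSPACE-completeness
\vskip 2mm\noindent\textbf{Mathematics Subject Classification (2020):} 90B35, 68Q17
\end{abstract}

\section{Introduction}
In \textit{scheduling with time restrictions}, proposed by Braun, Chung and Graham \cite{BCG14}, one processor executes a set of jobs one after another. An integer $B\geq 2$ and a window length $U$ are given, and every interval $[x,x+U)$ may meet at most $B$ jobs. The objective is the makespan. One may think of $B$ units of a resource: each job takes one unit, and that unit needs $U$ time to recover afterwards.

A job in this model is described by a single number. When there are many jobs but few distinct execution times, the natural input gives each execution time once, together with its number of jobs. This is the \textit{high-multiplicity} encoding \cite{HS91,CP01}. A permutation is then exponentially longer than the input, and even membership in NP is in doubt \cite{BCGK05}. The usual hope is that some optimal schedule repeats a few patterns. For makespan minimization on identical machines this hope is justified: the problem is in NP \cite{ES06}, and Goemans and Rothvoss \cite{GR20} solve it in polynomial time for any fixed number of job types. On uniformly related machines it is NP-hard with six job types \cite{KZ20}.

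For scheduling with time restrictions, the earlier work we know concerns the ordinary encoding. List scheduling and LPT are analysed in \cite{BCG14,BCG16}, and better permutations are given in \cite{ZYCC}. Zhang, Chen, Chen and Chen \cite{ZCCC} proved NP-hardness for $B=2$. They also obtained a PTAS for fixed $B$, by rounding to few execution times and running a dynamic program over their multiplicities. Jaykrishnan and Levin \cite{JL21} gave an EPTAS for arbitrary $B$ and any number of identical processors. Benmansour, Braun and Hanafi \cite{BBH19} related the problem to parallel machines with a single server. These results do not tell us whether few execution times force a simple optimal schedule, or allow an exact algorithm of the Goemans--Rothvoss kind.

We show that the high-multiplicity problem is PSPACE-complete for every fixed $B\geq 2$, even with at most $24$ distinct execution times. Thus it has no polynomial algorithm unless $\mathrm{P}=\mathrm{PSPACE}$, and it is not in NP unless $\mathrm{NP}=\mathrm{PSPACE}$. PSPACE-completeness is known for perpetual problems such as pinwheel scheduling \cite{F26}. Here it arises from sequencing finitely many jobs of a bounded number of lengths on one processor.

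The proof passes through walks confined to an interval. Fearnley and Jurdzi\'nski \cite{FJ15} proved that reachability with one bounded counter is PSPACE-complete, and a recent preprint \cite{One26} shows that one control state suffices. Our Lemma \ref{qbf} is a variant in which every step must be used a prescribed number of times. Its idea of keeping nested counters in the digits of one number belongs to that line of work. Two further ingredients lead to our theorem. The first describes exactly when a lower bound on the makespan is attained; for $B=2$ this bound is the one used in \cite{ZCCC}. The second simulates a walk with $d$ step values by a walk with $O(\sqrt d)$ step values. It can be applied repeatedly to its own output, at a total cost that is only polynomial.

Section 2 fixes the notation and collects some lemmas. Section 3 reduces the walk problem to the scheduling problem, and Section 4 proves that the walk problem is hard with $22$ step values. Section 5 draws consequences, Section 6 gives the polynomial algorithms for unary data, and Section 7 concludes.

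\section{Problem description}
Fix $B\geq 2$. An instance consists of an integer $U\geq 1$, distinct integer execution times $0\leq s_1,\ldots,s_d\leq U$, multiplicities $n_1,\ldots,n_d$ and an integer threshold $y$. All numbers are in binary unless stated otherwise. There are $n=\sum_t n_t$ jobs, and those of execution time $0$ are called \textit{zero-jobs}.

Let $T=(S_{[1]},\ldots,S_{[n]})$ be a permutation of the jobs. As in \cite{BCG14,ZCCC}, start times $t_{[i]}\geq0$ and completion times $C_{[i]}=t_{[i]}+s_{[i]}$ are feasible for $T$ when
\begin{equation}\label{feas}
t_{[i+1]}\geq C_{[i]}\quad(i\leq n-1),\qquad t_{[i+B]}\geq C_{[i]}+U\quad(i\leq n-B).
\end{equation}
The earliest feasible schedule has $C_{[i]}=s_{[1]}+\cdots+s_{[i]}$ for $i\leq B$ and
\begin{equation}\label{rec}
C_{[i]}=\max\{C_{[i-B]}+U,\;C_{[i-1]}\}+s_{[i]}\qquad(i>B).
\end{equation}
Its makespan is denoted by $C^T$. The \textit{single-processor problem} asks whether $C^T\leq y$ for some $T$.

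\begin{lem}\label{member}
For every fixed $B$, the single-processor problem is in PSPACE.
\end{lem}
\begin{proof}
Guess $T$ one job at a time. By (\ref{rec}), it is enough to store the remaining multiplicities and the last $B$ completion times. This takes polynomial space, and Savitch's theorem removes the nondeterminism.
\end{proof}

The next observation, which follows from (\ref{rec}) by induction on $i$, shows that zero-jobs are only a convenience.

\begin{lem}\label{shift}
If $c\geq0$ is added to every execution time and $(B-1)c$ is added to $U$, then in every permutation $C_{[i]}$ increases by exactly $ic$.
\end{lem}

Call a job \textit{long} if its execution time $s$ satisfies $U/2<s\leq U$, and call $U-s$ its \textit{deficit}. Given a permutation, let $a_m$ be the deficit of its $m$-th long job, and put
$$A_m=0\quad(m\leq0),\qquad A_m=A_{m-B}+a_m\quad(m\geq1).$$

\begin{lem}\label{tight}
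Suppose that the jobs are $N\geq1$ long jobs of total deficit $BF$, and $(B-2)N+B$ zero-jobs. Then $C^T\geq NU-F$ for every $T$. Equality holds if and only if

(i) the long jobs occupy the positions $(B-1)m+1$, $m=1,\ldots,N$, and

(ii) $A_1\leq A_2\leq\cdots\leq A_N$ and $A_{N-B+1}=\cdots=A_N=F$.
\end{lem}
\begin{proof}
Write $k=B-1$, so that $n=kN+B$. Split the positions into $B$ \textit{chains} according to their residues modulo $B$. By (\ref{feas}), consecutive jobs of a chain are separated by a gap of at least $U$. Summing over the chains gives
$$B\,C^T\geq (NU-BF)+(n-B)U=B(NU-F).$$
Equality means that every chain starts at time $0$, has all its gaps equal to $U$, and ends at time $C^T$.

Assume equality. The first $B$ jobs all start at time $0$, so the first $k$ are zero-jobs. Likewise the last $k$ are zero-jobs, and the long jobs lie in the positions $k+1,\ldots,kN+1$. If position $i$ holds a long job, then the jobs in positions $i,\ldots,i+k-1$ fit in the gap of length $U$ between positions $i-1$ and $i+k$. Hence no other one of them is long. The positions of the long jobs thus differ by at least $k$, which forces (i).

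Now take any $T$ satisfying (i), and schedule each chain from time $0$ with all gaps equal to $U$. Two long jobs share a chain exactly when their indices are congruent modulo $B$. The $m$-th long job has $\lfloor km/B\rfloor=m-\lceil m/B\rceil$ predecessors in its chain, of which $\lceil m/B\rceil-1$ are long. It therefore starts at $(m-1)U-A_{m-B}$ and ends at $mU-A_m$.

Consider the $p$-th zero-job after it, where $1\leq p\leq k-1$, or $1\leq p\leq k$ if $m=N$. Its position is $km+1+p=k(m-p)+1+pB$. If $m>p$, it comes $p$ places after long job $m-p$ in its chain, with only zero-jobs between them. If $m\leq p$, it has $m$ predecessors in its chain, all of them zero-jobs. In both cases it is executed at time $mU-A_{m-p}$. For $m<N$, the next long job starts at $mU-A_{m-k}$.

Consequently this schedule satisfies (\ref{feas}) if and only if $A_m\geq A_{m-1}\geq\cdots\geq A_{m-k}$ for $1\leq m\leq N$. Since $A_1\geq0$, this is the first half of (ii). The chains end at the times $NU-A_{N-p}$, $0\leq p\leq k$, and these all equal $NU-F$ exactly when the second half of (ii) holds.
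\end{proof}

We shall pack many equations into one by means of the following fact.

\begin{lem}\label{digits}
Let $D$ and $e_0,\ldots,e_\rho$ be integers with $|e_j|<D$ for all $j$ and $e_\rho\neq0$. Then $\sum_{j=0}^{\rho}e_jD^j$ is nonzero and has the sign of $e_\rho$.
\end{lem}
\begin{proof}
The terms with $j<\rho$ have total absolute value at most $(D-1)\sum_{j<\rho}D^j<D^\rho$.
\end{proof}

\section{PSPACE-hardness of the single-processor problem}
Our main theorem is the following.

\begin{thm}\label{main}
For every fixed $B\geq2$, the single-processor problem with binary times and binary multiplicities is PSPACE-complete. This holds even if there are at most $24$ distinct execution times, all of them positive.
\end{thm}

The reduction starts from a high-multiplicity variant of the stock size problem \cite{KKRW98}.

\textbf{Bounded Walk Problem:}

We are given an integer $M\geq1$ and a multiset $V$ of integers in $[-M,M]$ with sum $M$. The elements of $V$ are called \textit{steps}. Their distinct values and multiplicities are written in binary. Does $V$ have a \textit{valid ordering}, that is, one whose partial sums all lie in $[0,M]$?

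In Section 4 we prove that this problem is PSPACE-hard with at most $22$ distinct step values. Given $(M,V)$, we build the following scheduling instance.

\noindent Parameters: $R=|V|$, $K=R+1$, $W=KM+R$, $U=5W$, $N=B(R-1)+1$.

\noindent Step jobs: one job of execution time $4W+Kv+1$ for each step $v$ of $V$.

\noindent Plain jobs: $(B-1)(R-1)$ jobs of execution time $4W$.

\noindent Zero-jobs: $(B-2)N+B$ of them.

\noindent Threshold: $y=NU-F$, where $F=(R-1)W$.

The construction takes polynomial time. Since $|Kv+1|\leq W$, the $N$ step jobs and plain jobs are long. A plain job has deficit $W$ and a step job has deficit $W-(Kv+1)$. The total deficit is $NW-(KM+R)=BF$, so Lemma \ref{tight} applies.

Let $v_1,\ldots,v_R$ be an ordering of $V$, with partial sums $x_1,\ldots,x_R$. Its \textit{standard permutation} satisfies condition (i) of Lemma \ref{tight} and has the step job of $v_\tau$ as long job number $(\tau-1)B+1$. For this permutation,
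\begin{equation}\label{std}
\begin{aligned}
A_{(\tau-1)B+1}&=\tau W-(Kx_\tau+\tau)&&(1\leq\tau\leq R),\\
A_{(\tau-1)B+j}&=\tau W&&(1\leq\tau<R,\ 2\leq j\leq B).
\end{aligned}
\end{equation}

\begin{lem}\label{ifpart}
If $V$ has a valid ordering, then some permutation has makespan $y$.
\end{lem}
\begin{proof}
Take the standard permutation of a valid ordering. We have $0\leq Kx_\tau+\tau\leq W$ for all $\tau$, so the sequence (\ref{std}) is nondecreasing. Since $Kx_R+R=W$, we also have $A_{N-B+1}=\cdots=A_N=F$. Now apply Lemma \ref{tight}.
\end{proof}

\begin{lem}\label{onlyifpart}
Every permutation of makespan at most $y$ is the standard permutation of a valid ordering of $V$.
\end{lem}
\begin{proof}
Conditions (i) and (ii) of Lemma \ref{tight} hold. Group the long jobs by their indices modulo $B$. By (ii), every group has total deficit $(R-1)W$. Each group of residue other than $1$ has $R-1$ jobs, so the numbers $Kv+1$ of its step jobs sum to zero. The number of these step jobs is then a multiple of $K$, and it is zero because $K>R$. Hence the $R$ step jobs form the group of residue $1$, and the permutation is standard.

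By (\ref{std}) and (ii), $0\leq Kx_\tau+\tau\leq KM+R$ for every $\tau$. (The upper bound for $\tau=1$ and the lower bound for $\tau=R$ hold automatically.) As $x_\tau$ is an integer and $1\leq\tau\leq R<K$, it follows that $0\leq x_\tau\leq M$.
\end{proof}

With $22$ step values the instance has at most $24$ execution times, and Lemma \ref{shift} makes them positive. Theorem \ref{main} thus follows from Lemmas \ref{member}, \ref{ifpart} and \ref{onlyifpart}, together with Theorem \ref{walk} below.

\section{Bounded walks with a constant number of step values}
This section supplies the missing part of the proof.

\begin{thm}\label{walk}
The bounded walk problem is PSPACE-hard even with at most $22$ distinct step values.
\end{thm}

We first allow arbitrarily many step values. The multiplicities must be fixed without knowing a solution, and we achieve this by a symmetry between true and false.

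\begin{lem}\label{qbf}
The bounded walk problem is PSPACE-hard.
\end{lem}
\begin{proof}
Let $\Phi$ be a prenex quantified Boolean formula whose matrix is in 3-CNF. Deciding its truth is PSPACE-complete \cite{SM73}. Add an outermost universal variable $z$. For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, add two innermost existential variables $w,w'$, and replace the clause by the equation
$$\lambda_1+\lambda_2+\lambda_3+z+w+w'=3.$$
Call the result $\Psi$. When $z=0$, suitable $w,w'$ exist exactly when the clause holds. Complementing all variables preserves every equation. Hence $\Psi$ is true if and only if $\Phi$ is.

Let $z_1=z,z_2,\ldots,z_m$ be the universal variables in order. The \textit{depth} $h(x)\geq1$ of a variable $x$ is the number of universal variables quantified no later than $x$. The formula $\Psi$ is true exactly when it has a \textit{proof tree}. This is a complete binary tree of height $m$ in which each node of depth $h$ assigns values to the variables of depth $h$, siblings of depth $h$ disagree on $z_h$, and the assignment along every path from the root to a leaf satisfies all equations. If a proof tree exists, we may take its half with $z=1$ to be the complement of its half with $z=0$. In such a \textit{symmetric} tree, each $x$ is true at exactly half of the nodes of depth $h(x)$.

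\textbf{Construction.} For each variable $x$, take $2^{m-1}$ tokens $[x]$, $2^{m-1}$ tokens $[\neg x]$ and $2^{h(x)-1}$ tokens $[x^*]$. For $0\leq h\leq m$, the \textit{rows of depth $h$} are the following equations on a collection of tokens, where $\#$ counts the tokens of one kind.
\begin{itemize}
\item[(a)] $\#[z]+\#[\neg z]=2^{m-h}$.
\item[(b)] $\#[x]+2^{m-h}\,\#[x^*]=2^{m-h}$, for each $x$ with $h(x)=h$.
\item[(c)] If $h<m$: $\#[z_{h+1}]=2^{m-h-1}$.
\item[(d)] If $h=m$: $\#[x]+\#[\neg x]=1$ for each $x$, and each equation of $\Psi$ with every literal $\lambda$ replaced by $\#[\lambda]$.
\end{itemize}
Number the rows $\rho=0,1,\ldots$ in order of nondecreasing depth $h_\rho$. Let $b_\rho$ be the right side of row $\rho$, and let $c_\rho(\theta)$ be the coefficient of token $\theta$. Then $0\leq c_\rho(\theta)\leq b_\rho\leq3\cdot2^{m-h_\rho}$. Substitution in (a)--(d) shows that on the collection of all tokens, the left side of row $\rho$ equals $2^{h_\rho}b_\rho$.

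Put $D=2^{m+3}$ and $M=\sum_\rho b_\rho D^\rho$. Each token $\theta$ becomes a step $-\sum_\rho c_\rho(\theta)D^\rho$. A \textit{refill of depth $h$} is a step
$$P_h=\sum_{\rho:\,h_\rho\geq h}b_\rho D^\rho .$$
We take two refills of depth $0$, and $2^{h-1}$ refills of depth $h$ for $1\leq h\leq m$. All steps lie in $[-M,M]$. There are $2^h+1$ refills of depth at most $h$, so the steps sum to $M$.

Any partial sum can be written as $\sum_\rho e_\rho D^\rho$. Here $e_\rho$ is $b_\rho$ times the number of refills of depth at most $h_\rho$ used so far, minus the left side of row $\rho$ on the tokens used so far. Both $|e_\rho|$ and $|e_\rho-b_\rho|$ are at most $(2^{h_\rho}+1)b_\rho<D$.

\textbf{From a proof tree to an ordering.} Visit the leaves of a symmetric proof tree from left to right. At each leaf, first use a refill of depth $h$, where $h$ is the least depth of a node whose leftmost leaf it is. Then, for every $x$, use $[x]$ or $[\neg x]$ according to the value of $x$. Also use $[x^*]$ if the leaf is the leftmost leaf of a node of depth $h(x)$ that makes $x$ false. After the last leaf, use a refill of depth $0$.

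By symmetry, this uses each step exactly once. The tokens under a node of depth $h$ satisfy the rows of depth $h$. The refills of depth at most $h$ occur exactly before these groups of tokens and at the end. So each $e_\rho$ repeatedly rises to $b_\rho$ and descends to $0$, and all partial sums lie in $[0,M]$.

\textbf{From an ordering to a proof tree.} In a valid ordering, let $X$ be the partial sum just before a refill of depth $h$. Then $X\geq0$ and $X+P_h-M\leq0$. These two numbers have the same coefficients $e_\rho$ in the rows of depth at least $h$, which are the most significant rows. By Lemma \ref{digits}, all those coefficients are zero.

Keep only the part of the ordering between the two refills of depth $0$. The refills of depth at most $h$ cut its tokens into \textit{$h$-blocks}, and the $(h+1)$-blocks refine the $h$-blocks. For a row $\rho$ of depth $h$, we have $e_\rho=b_\rho$ at the start of each $h$-block and $e_\rho=0$ at its end. Hence every $h$-block satisfies the rows of depth $h$.

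By (a), the blocks form a complete binary tree of height $m$. By (d), each $m$-block gives an assignment satisfying the equations of $\Psi$. By (b), $\#[x]$ is $0$ or $2^{m-h(x)}$ in every $h(x)$-block, so $x$ is constant on that block. By (c), the two children of an $h$-block disagree on $z_{h+1}$. This is a proof tree.
\end{proof}

Next we reduce the number of step values. We store them in a table with $p$ rows and $q$ columns, and replace each step by a run of smaller steps that is forced to look up one entry. The lookup itself uses standard integer programming devices. What matters is that it needs only $O(p+q)$ values, and that their multiplicities still determine all $pq$ original multiplicities.

\begin{lem}\label{compress}
Let $(M,V)$ be an instance with at most $pq$ distinct step values and with $M,|V|<2^b$. In time polynomial in $p$, $q$ and $b$, one can construct an equivalent instance $(M',V')$ with at most $p+3q+5$ distinct step values and with $M',|V'|<2^{O(pqb)}$.
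\end{lem}
\begin{proof}
Write the values as $v_{ij}$ and their multiplicities as $n_{ij}$, for $0\leq i<p$ and $1\leq j\leq q$. Unused entries get $v_{ij}=n_{ij}=0$. Put $R=|V|$, $G=2^{b+1}$ and
$$X_j=\sum_{i=0}^{p-1}(v_{ij}+M)\,G^{p-1-i}.$$
As $0\leq v_{ij}+M<G$, this is the expansion of $X_j$ in base $G$. Consider the following $q+5$ equations in the $p+3q+4$ nonnegative integer variables $\alpha_i,\beta_j,u_j,\bar u_j,f,g,r,\bar r$:
\begin{equation}\label{table}
\begin{aligned}
\textstyle\sum_i\alpha_i&=1,\\
\textstyle\sum_j\beta_j&=1,\\
u_j+\bar u_j-G^p\beta_j&=0\qquad(1\leq j\leq q),\\
\textstyle\sum_ju_j-\sum_iG^i\alpha_i&=0,\\
\textstyle G^pf+G^{p-1}g+r-\sum_jX_ju_j&=0,\\
r+\bar r&=G^{p-1}-1.
\end{aligned}
\end{equation}
The first two lines select a pair $(i,j)$. The next two force $u_j=G^i$ and $u_{j'}=0$ for $j'\neq j$, and they determine all the $\bar u$'s. If $g<G$, the last two lines determine $f,g,r,\bar r$ uniquely, and $g$ is the digit of $G^{p-1}$ in $X_jG^i$. So the solutions with $g<G$ are exactly $pq$ vectors $\mathbf z^{ij}$, and
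\begin{equation}\label{lookup}
u_j=G^i,\qquad u_{j'}=0\ \ (j'\neq j),\qquad g=v_{ij}+M\qquad\mbox{in }\mathbf z^{ij}.
\end{equation}
Each $\mathbf z^{ij}$ has at most eight nonzero entries, none larger than $G^p$.

\textbf{Construction.} Number the equations $q+5,q+4,\ldots,1$ from top to bottom, and write equation $\rho$ as $\mathbf c_\rho\cdot\mathbf z=\gamma_\rho$. Put
$$D=G^{2p+3},\qquad M'=\sum_\rho\gamma_\rho D^\rho,\qquad P=M'-M>0.$$
For each variable $\xi$, a \textit{$\xi$-token} is a step of value $-\sum_\rho\mathbf c_\rho(\xi)D^\rho$, increased by $1$ if $\xi=g$. The multiset $V'$ consists of $R+1$ \textit{refills} of value $P$, and of tokens whose numbers are given by the vector $\sum_{i,j}n_{ij}\mathbf z^{ij}$.

There are at most $8RG^p\leq4G^{p+1}$ tokens, and $M'<D^{q+6}$. This gives the stated size. In the topmost equation containing a given variable, its coefficient is positive, so every token is a negative step by Lemma \ref{digits}. One refill, together with tokens counted by a vector $\mathbf z$, has sum
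\begin{equation}\label{net}
\Delta(\mathbf z)=\sum_\rho(\gamma_\rho-\mathbf c_\rho\cdot\mathbf z)D^\rho+g-M .
\end{equation}
In particular $\Delta(\mathbf z^{ij})=v_{ij}$, and therefore $V'$ has sum $M+P=M'$. The tokens counted by $\mathbf z^{ij}$ are negative and have sum $v_{ij}-P\geq-M'$. Hence all steps lie in $[-M',M']$.

\textbf{From $V$ to $V'$.} In a valid ordering of $V$, replace each step $v_{ij}$ by a refill followed by the tokens of $\mathbf z^{ij}$, and append one more refill. A move from $x$ to $x'$ becomes a jump from $x$ to $x+P\leq M'$, followed by a descent to $x'\geq0$. The new ordering is valid.

\textbf{From $V'$ to $V$.} A valid ordering of $V'$ goes from $0$ to $M'$. Since tokens are negative, it begins and ends with a refill. The refills thus split the tokens into $R$ blocks. Let $x_0,\ldots,x_R$ be the partial sums just before the refills. Then $x_0=0$, and $0\leq x_\tau\leq M'-P=M$ for all $\tau$. If $\mathbf z$ counts the tokens of block $\tau$, then $\Delta(\mathbf z)=x_\tau-x_{\tau-1}$, so
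$$\Delta(\mathbf z)+M\geq0\geq\Delta(\mathbf z)-M.$$
The numbers $|\gamma_\rho-\mathbf c_\rho\cdot\mathbf z|$, $g$ and $|g-2M|$ are at most $5G^{2p+1}<D$. Applying Lemma \ref{digits} to both inequalities and using (\ref{net}), we find that $\mathbf z$ satisfies (\ref{table}), and then that $g\leq2M<G$. Hence $\mathbf z=\mathbf z^{ij}$ and $x_\tau-x_{\tau-1}=v_{ij}$ for some $(i,j)$.

Let $n'_{ij}$ be the number of blocks with vector $\mathbf z^{ij}$. Counting the $u_j$-tokens by (\ref{lookup}) gives
$$\sum_in'_{ij}G^i=\sum_in_{ij}G^i\qquad(1\leq j\leq q).$$
Since $n_{ij},n'_{ij}\leq R<G$, we get $n'_{ij}=n_{ij}$. So $x_1,\ldots,x_R$ are the partial sums of a valid ordering of $V$.
\end{proof}

\noindent{\em Proof of Theorem \ref{walk}.}
Start with an instance from Lemma \ref{qbf}, having $d_0$ step values. While the current number $d$ of values is at least $30$, apply Lemma \ref{compress} with $p=q=\lceil\sqrt d\,\rceil$. This leaves at most $4\lceil\sqrt d\,\rceil+5<d$ values. Once $d\leq29$, apply the lemma with $(p,q)=(10,3)$ to get at most $24$ values, and then with $(p,q)=(8,3)$ to get at most $22$.

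A round that starts with $d$ values multiplies the bit length $b$ by $O(d)$. As long as $d$ exceeds an absolute constant, the round leaves at most $d^{2/3}$ values, and after that only boundedly many rounds remain. There are thus $O(\log\log d_0)$ rounds, and the bit length grows by a total factor of at most
$$2^{O(\log\log d_0)}\cdot d_0^{\,1+2/3+(2/3)^2+\cdots}=d_0^{O(1)}.$$
The whole reduction therefore takes polynomial time.\hfill$\Box$

\section{Consequences}
The reduction gives a lower bound on descriptions of optimal schedules that needs no complexity assumption. A \textit{straight-line program} is a list of rules, each defining a word as a single letter or as the concatenation of two earlier words. Repeating a word $\mu$ times takes $O(\log\mu)$ rules. With execution times as letters, such programs capture all descriptions of permutations by patterns and nested repetitions. The two facts about them used below are standard; see \cite{L12} for background.

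\begin{cor}\label{slp}
Fix $B\geq2$. For every $m\geq2$ there is an instance of encoding length $m^{O(1)}$, with at most $24$ distinct execution times, such that every straight-line program for an optimal permutation has at least $2^m/m^{O(1)}$ rules.
\end{cor}
\begin{proof}
Apply our reductions to the true formula with $m-1$ universal variables and no clauses. An optimal permutation has makespan $y$, so the proofs above decode it into a valid ordering for the instance of Lemma \ref{qbf}. Different kinds of tokens have different coefficient vectors, and hence different values by Lemma \ref{digits}. The decoding can therefore be done by a series of deterministic finite transducers. The first erases the plain jobs and zero-jobs and renames the step jobs. Each of the others undoes one application of Lemma \ref{compress}: with $O(pq)$ states, it remembers the $\alpha$-token and the $\beta$-token of the current block, and it writes $v_{ij}$ at the next refill.

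A transducer with $\sigma$ states that writes at most one letter per input letter multiplies the number of rules by $O(\sigma)$, since one copy of each rule for each entry state suffices. As in the proof of Theorem \ref{walk}, the product of these factors is $m^{O(1)}$.

The decoded word contains $2^m$ different factors with lengths between $2$ and $\ell=2m+2$, namely the $m$-blocks with their two adjacent refills. Every factor of length at least two occurs across the concatenation point of some rule. One rule accounts in this way for at most $\ell^2$ factors of length at most $\ell$. So the decoded word needs at least $2^m/\ell^2$ rules.
\end{proof}

Two classical models inherit the hardness.

\begin{cor}
With binary times and binary multiplicities, deciding whether a given makespan can be met is PSPACE-complete for

(a) any fixed number $B\geq2$ of identical machines with a single setup server, even with equal processing times and at most $24$ distinct setup times;

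(b) the three-machine flow shop, even with at most $22$ job types.
\end{cor}
\begin{proof}
(a) We use the correspondence of \cite{BBH19}. A setup of length $s$ occupies the server and a machine, which then processes the job for time $U$. Order the jobs by their setups. Two of any $B+1$ consecutive jobs share a machine, so the setups satisfy (\ref{feas}). Conversely, under (\ref{feas}) the jobs can be assigned to the machines cyclically. The optimal makespan is thus $U+\min_TC^T$, and Theorem \ref{main} applies.

(b) On three machines some permutation schedule is optimal \cite{J54}, so membership follows as in Lemma \ref{member}. Given $(M,V)$, turn each step $v$ into a job with processing times $(2M,\,2M+v,\,2M)$. The order $v_1,\ldots,v_R$ has makespan
$$2M(R+2)+\max_{i\leq j}\,(v_i+\cdots+v_j).$$
Since the steps sum to $M$, the maximum is at most $M$ exactly when all partial sums lie in $[0,M]$. Now use Theorem \ref{walk}.
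\end{proof}

\section{Polynomial algorithms for unary data}
Theorem \ref{main} uses both large multiplicities and large times. Neither is enough alone.

\begin{thm}\label{unary}
For fixed $B$ and a fixed number $d$ of distinct execution times, the single-processor problem is solvable in polynomial time if the multiplicities are written in unary, and also if $U$ is written in unary.
\end{thm}
\begin{proof}
For unary multiplicities, use the states from the proof of Lemma \ref{member}. By (\ref{rec}), each completion time is a combination of $s_1,\ldots,s_d,U$ with coefficients in $\{0,\ldots,n\}$. At most $(n+1)^{d+B(d+1)}$ states are reachable, and a dynamic program lists them.

For unary $U$, we use the following theorem of Kopczy\'nski and To \cite{KT10}. Over a fixed alphabet, given a nondeterministic finite automaton and a count for each letter in binary, one can decide in polynomial time whether the automaton accepts a word with these counts.

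After $i$ jobs, record the vector $(\omega_1,\ldots,\omega_B)\in\{0,\ldots,U\}^B$, where
$$\omega_j=\max\{0,\;C_{[i-B+j]}+U-C_{[i]}\}$$
if $i-B+j\geq1$, and $\omega_j=0$ otherwise. The initial vector is zero. By (\ref{rec}), the next job is preceded by $\omega_1$ units of idle time. If its execution time is $s_t$, the new vector has $\omega'_j=\max\{0,\omega_{j+1}-\omega_1-s_t\}$ for $j<B$, and $\omega'_B=U$.

Take the alphabet $\{0,1,\ldots,d\}$, and let this transition read $\omega_1$ letters $0$ followed by the letter $t$. From any vector, the automaton may also accept after reading any number of further letters $0$. It has polynomial size. Some permutation has makespan at most $y$ if and only if the automaton accepts a word with $n_t$ letters $t$ for each $t\geq1$ and with $y-\sum_tn_ts_t$ letters $0$.
\end{proof}

\section{Conclusion}
For every fixed $B\geq2$ and every fixed bound $d\geq24$ on the number of execution times, scheduling with time restrictions is PSPACE-complete when times and multiplicities are both binary, and polynomial when either is unary. The constant $24$ is unlikely to be best possible. Our reductions use large numbers, so they do not bear on the question of strong NP-hardness raised in \cite{ZCCC}. When $B$ is itself given in binary, the high-multiplicity problem is PSPACE-hard and belongs to NEXP, and we do not know its exact complexity.

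\end{document}
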